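\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[ruled,linesnumbered]{algorithm2e}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\setlist[itemize]{itemsep=0pt}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\Ccal}{\mathcal{C}}
\newcommand{\Dcal}{\mathcal{D}}
\newcommand{\vbl}{\mathsf{vbl}}
\newcommand{\Sol}{\mathsf{Sol}}
\newcommand{\rt}{\mathsf{root}}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\Walk}{\textup{\textsf{Walk}}}
\newcommand{\Leaf}{\textup{\textsf{RandomLeaf}}}
\newcommand{\Main}{\textup{\textsf{InsertionSampling}}}

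\title{A Short Proof of Perfect Sampling\\ for the Atomic Lov\'asz Local Lemma}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the theorem of He, Sun, and Wu (2021) that solutions of an
atomic constraint satisfaction problem can be sampled perfectly, in quasilinear expected time, under a
local lemma condition. The proof works for every product distribution whenever $6p\Delta^2\le1$, where
$p$ is the largest violation probability and $\Delta$ is the constraint degree. The expected time is
linear in the number of variables. Both the condition and the time bound imply theirs.

The sampler unrolls the $2$-tree expansion of Liu, Wang, Yin, Zhang, and Zhou (2026) into one signed
tree with explicit weights. It has two components:
\begin{itemize}
\item a walk that resamples variables at positive nodes and undoes steps at negative nodes;
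\item a random descent that picks each leaf with probability equal to its weight.
\end{itemize}
Correctness follows from one conservation identity, and efficiency from one potential function. The
algorithm is not recursive, and it never estimates or simulates a ratio of partition functions.
\end{abstract}

\section{Introduction}

A \emph{constraint satisfaction problem} (CSP) asks for values of a set of variables that meet a list
of local requirements. Suppose that a random assignment violates each constraint with probability at
most $p$, and that each constraint shares variables with at most $\Delta$ constraints, itself included.
Three tasks have been studied in terms of these two numbers.

\paragraph*{The Decision Problem.}
The Lov\'asz local lemma \cite{EL75} says that a solution exists if $\ee p\Delta\le1$.

\paragraph*{The Search Problem.}
Under the same condition, Moser and Tardos \cite{MT10} find a solution by repeatedly resampling the
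variables of a violated constraint.

\paragraph*{The Sampling Problem.}
The solution found in this way is biased in general. Producing an unbiased one is harder, and is the
subject of this paper.

\subsection{Sampling Lov\'asz Local Lemma}

Write $n$ for the number of variables, $k$ for the largest number of variables in a constraint, and $Q$
for the largest domain size. A CSP is \emph{atomic} if every constraint forbids a single assignment of
its variables, as a clause does. The symbol $\lesssim$ hides lower order factors.

Unless $\mathsf{NP}=\mathsf{RP}$, efficient sampling needs $p\Delta^2\lesssim1$, even for $k$-CNF
formulas \cite{BGGGS19}. Moitra \cite{Moi19} gave an approximate sampler for $k$-CNF formulas based on
marking variables, and Markov chain versions of his method followed \cite{FGYZ21,FHY21,JPV21}. Guo,
Jerrum, and Liu \cite{GJL19} gave a \emph{perfect} sampler, one whose output has exactly the right
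distribution, under extra assumptions on how constraints intersect.

He, Sun, and Wu \cite{HSW21} obtained a perfect sampler for atomic CSPs from a local lemma condition
alone. Their proof reduces to binary domains, constructs a marking, and analyzes coupling from the past
by information percolation. Later work lowered the exponent of $\Delta$ \cite{HWY22,WY24}, until Liu,
Wang, Yin, Zhang, and Zhou \cite{LWYZZ26} reached $2$ with their \emph{$2$-tree expansion}. Their
counting result led to the approximate samplers of \cite{Ach26,JMP26}. Later versions of their paper
add a near-linear time perfect sampler, and the third version simplifies it. That is the simplest
earlier route we know to a theorem of this kind, and we compare with it in
Subsection~\ref{sec:overview}.

\begin{table}[ht]
\centering
\begin{tabular}{|l|l|l|l|}
\hline
Method & Constraints & Condition & Output\\
\hline
\cite{HSW21} & atomic & $p^{0.175}\Delta\lesssim1$ & perfect\\
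\cite{HWY22} & general & $kQ^2p\Delta^5\lesssim1$ & approximate\\
\cite{WY24} & atomic & $p\Delta^{4.82}\lesssim1$, better for large domains & approximate\\
\cite{Ach26,JMP26} & general & $p\Delta^2\lesssim1$ & approximate\\
\cite{LWYZZ26} & general & $4\ee p\Delta^2\le1$ & perfect\\
This paper & atomic & $6p\Delta^2\le1$ & perfect\\
\hline
\end{tabular}
\caption{Samplers in the local lemma regime, with conditions stated for uniform variables.}
\end{table}

\subsection{Our Results}

Let each variable have an arbitrary distribution on a finite domain, and let $\mu$ be the product
distribution conditioned on all constraints being satisfied.

\begin{theorem}[Theorem~\ref{thm:main}, Informal]\label{thm:informal}
If an atomic CSP satisfies $6p\Delta^2\le1$, then a perfect sample from $\mu$ can be drawn in expected
time $O(kQ\Delta^3n)$.
\end{theorem}

The main theorem of \cite{HSW21} (Theorem~1.1 there, formally Theorem~5.11) assumes that
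$p^\gamma\Delta$ is below $0.01$, and in fact smaller, for a distribution-dependent exponent
$\gamma<1/3$. It gives expected time $O(kQ^2\Delta^3n\log(Qn))$. It is therefore a special case of
Theorem~\ref{thm:informal}. So are the sharper results of \cite{HSW21} for uniform variables and for
hypergraph coloring; see Section~\ref{sec:applications}.

Our contribution is the proof. The exponent $2$ is due to \cite{LWYZZ26}, and the better constant is a
by-product. That paper also handles non-atomic constraints given by an evaluation oracle and accounts
for bit complexity, neither of which we attempt.

\subsection{Proof Overview}\label{sec:overview}

We insert the constraints one at a time. Suppose that $\sigma$ is a perfect sample for a set $S$ of
constraints and that it violates the next constraint $C$. We would like to redraw the variables of $C$
and of its neighbors, and then test those neighbors again. The obstacle is a constraint $B\in S$ at
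distance two from $C$, which ties these variables to the rest. We remove it by writing
\[
\mathbf 1[B\text{ is satisfied}]=1-\mathbf 1[B\text{ is violated}].
\]
The first term has one obstacle fewer. The second is negative and has up to $\Delta^2$ new obstacles,
but it gains a factor $p$. Repeating these steps produces a signed tree. Each leaf stands for an
explicit positive or negative multiple of the distribution we started from.

\paragraph*{Proof of Correctness.}
We let $\sigma$ travel down the tree at positive nodes and up the tree at negative nodes. Probability
mass is then conserved: it enters at the root and the negative leaves, and exits at the positive
leaves. To feed the negative leaves, the algorithm occasionally picks one at random and starts a walk
there. In effect it undoes a sequence of resamplings that never took place.

\paragraph*{Proof of Efficiency.}
We define an explicit potential $q$ on nodes, whose value at a node is at least its sum over the
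children. Its ratios are the transition probabilities used to pick a leaf. The same $q$ bounds the
expected number of visits to each node, and its sum over the whole tree is $O(1)$.

\paragraph*{Relation to Earlier Proofs.}
Several ingredients are borrowed. Constraint-by-constraint sampling was used in \cite{WY24}. Expanding
at distance two is the idea of \cite{LWYZZ26}, building on Alon's $2$-trees \cite{Alo91}; our release
rule is one step of their greedy $2$-tree construction. Their sampler also treats negative terms as a
second source of mass, and chooses between the two sources with a fair coin. Jain, Mizgerd, and Pham
\cite{JMP26} read the expansion as a signed flow and record overwritten values so that a resampling can
be undone. They use the flow to bound the convergence of a reversible chain, which gives approximate
samples. Running negative terms backwards is the mechanism of the Garsia--Milne involution principle
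\cite{GM81}. Reading off an exit distribution from a conservation equation is standard for stopping
rules \cite{LW95}.

What is new here is to unroll the recursion into single steps with explicit weights, to have the
algorithm follow the resulting flow, and to control it by the one potential $q$. This removes three
parts of the construction of \cite{LWYZZ26} (see Section~1.2.4 there).
\begin{itemize}
\item They propose each $2$-tree with its exact weight, which contains a ratio of partition functions.
Our weights are products of input probabilities.
\item They delete and reinsert constraints recursively, and show that the recursion is subcritical. We
have one loop and no deletion procedure, and we sum one geometric series.
\item They group inclusion--exclusion terms by canonical $2$-trees and transfer mass from even trees to
odd trees. We use only that a constraint is either satisfied or violated, and we never define or count
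$2$-trees.
\end{itemize}
No result is used as a black box. The one local lemma estimate we need is proved in
Lemma~\ref{lem:lll}.

\paragraph*{Organization.}
Section~\ref{sec:prelim} fixes notation. Section~\ref{sec:subroutines} defines the tree and the two
subroutines. Section~\ref{sec:algorithm} proves the theorem, and Section~\ref{sec:applications}
recovers the statements of \cite{HSW21}.

\section{Preliminaries}\label{sec:prelim}

\paragraph*{Constraint Satisfaction Problems.}
Let $V$ be a set of $n$ variables. Each $v\in V$ has a distribution $\Dcal_v$ with finite support
$\Omega_v$. For $U\subseteq V$ let $\Omega_U=\prod_{v\in U}\Omega_v$, and for $a\in\Omega_U$ let
$P(a)=\prod_{v\in U}\Dcal_v(a(v))$. Thus $P$ is the product distribution. We write $\sigma(U)$ for the
restriction of $\sigma\in\Omega_V$ to $U$.

An atomic CSP has a set $\Ccal$ of constraints. Each $B\in\Ccal$ depends on a nonempty set $\vbl(B)$ of
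variables and is violated by exactly one assignment of them, whose probability we call $p_B$. Let
$\Gamma(B)$ be the set of constraints that share a variable with $B$, including $B$. For
$F\subseteq\Ccal$ let $\Gamma(F)=\bigcup_{B\in F}\Gamma(B)$ and $\Gamma^2(F)=\Gamma(\Gamma(F))$. As in
\cite{HSW21}, put
\[
p=\max_Bp_B,\qquad\Delta=\max_B|\Gamma(B)|,\qquad k=\max_B|\vbl(B)|,\qquad Q=\max_v|\Omega_v|.
\]
Then $|\Gamma^2(B)|\le\Delta^2$. Each variable lies in at most $\Delta$ constraints, so
$|\Ccal|\le\Delta n$.

For $S\subseteq\Ccal$, let $\Sol(S)\subseteq\Omega_V$ be the set of assignments that satisfy all of
$S$, let $Z(S)=P(\Sol(S))$, and let $\mu_S$ be $P$ conditioned on $\Sol(S)$. We abbreviate
$S\cup\{B\}$ and $S\setminus\{B\}$ to $S+B$ and $S-B$. As in \cite{HSW21}, an arithmetic operation or a
toss of a coin with a computed bias takes unit time, so a draw from $\Dcal_v$ takes time $O(Q)$.

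\paragraph*{Lov\'asz Local Lemma.}
Until the end of Section~\ref{sec:algorithm} we assume $6p\Delta^2\le1$ and set
$\beta=1+1/(2\Delta^2)$. Since $\ee p\le0.46/\Delta^2$ and $\beta\le3/2$, we have
\begin{equation}\label{eq:beta}
\beta^{2\Delta^2}\le\ee,\qquad
\ee p\le\beta-1,\qquad
\frac{1+\ee p}{\beta}\le1-\frac1{40\Delta^2}.
\end{equation}
The next lemma is the classical induction of \cite{EL75}.

\begin{lemma}\label{lem:lll}
If $T\subseteq S\subseteq\Ccal$, then $Z(T)\le\beta^{|S\setminus T|}Z(S)$. In particular $Z(S)>0$.
\end{lemma}
\begin{proof}
Use induction on $|S|$. It is enough to treat $S=T+B$ with $B\notin T$. The constraint $B$ shares no
variable with $T\setminus\Gamma(B)$, and $|T\cap\Gamma(B)|\le\Delta-1$. By the induction hypothesis and
\eqref{eq:beta},
\[
Z(T)-Z(S)\le p\,Z(T\setminus\Gamma(B))\le p\beta^{\Delta-1}Z(T)\le\frac{\ee p}{\beta}Z(T)
\le\Bigl(1-\frac1\beta\Bigr)Z(T).\qedhere
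\]
\end{proof}

\section{Useful Subroutines}\label{sec:subroutines}

Fix $S\subseteq\Ccal$ and $C\in\Ccal\setminus S$. Both subroutines move in the following tree. It may be
infinite, and only the path from the root to the current node is ever stored.

\begin{definition}[History Tree]\label{def:tree}
Each node $h$ has a sign, a weight $w(h)>0$, and a label $(F_h,T_h)$ with $F_h\subseteq S+C$ and
$T_h\subseteq S$. The label describes the event
\[
E_h=\{\sigma\in\Omega_V:\sigma\text{ violates every constraint of }F_h
\text{ and satisfies every constraint of }T_h\}.
\]
The root is positive, with weight $1$ and label $(\{C\},S)$. A node $h$ with label $(F,T)$ has one of
four types. Children inherit its sign and weight unless we say otherwise.
\begin{itemize}
\item \textsc{Leaf:} $F=\emptyset$ and $T=S$. There are no children.
\item \textsc{Test:} $F=\emptyset$ and $T\ne S$. Pick $B\in S\setminus T$. The child $h0$ has label
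$(\emptyset,T+B)$, and the child $h1$ has label $(\{B\},T)$.
\item \textsc{Release:} $F\neq\emptyset$ and $T\cap\Gamma^2(F)\not\subseteq\Gamma(F)$. Pick
$B\in(T\cap\Gamma^2(F))\setminus\Gamma(F)$. The child $h0$ has label $(F,T-B)$. The child $h1$ has
label $(F+B,T-B)$ and \emph{the opposite sign}.
\item \textsc{Redraw:} $F\neq\emptyset$ and $T\cap\Gamma^2(F)\subseteq\Gamma(F)$. Let
$U=\bigcup_{B\in\Gamma(F)}\vbl(B)$. Let $A$ be the set of $a\in\Omega_U$ that violate all of $F$ and
satisfy all of $T\cap\Gamma(F)$. For each $a\in A$ there is a child $ha$ with label
$(\emptyset,T\setminus\Gamma(F))$ and \emph{weight $w(h)P(a)$}.
\end{itemize}
Each test or release node has one fixed $B$. Any rule for picking it will do, and we name a convenient
one in Subsection~\ref{sec:time}. A redraw node with $A=\emptyset$ does not count as a leaf.
\end{definition}

\begin{fact}\label{fct:tree}
The history tree has the following properties.
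\begin{itemize}
\item[(1)] The constraints in $F_h$ have pairwise disjoint sets of variables.
\item[(2)] At a test node $E_h=E_{h0}\sqcup E_{h1}$, and at a release node $E_{h0}=E_h\sqcup E_{h1}$.
In both unions $B$ is satisfied on the first part and violated on the second.
\item[(3)] At a redraw node there is a set $Y\subseteq\Omega_{V\setminus U}$ such that $E_h=A\times Y$
and $E_{ha}=\Omega_U\times Y$ for all $a\in A$.
\end{itemize}
\end{fact}
\begin{proof}
A constraint joins $F$ only if it lies outside $\Gamma(F)$, which gives (1). Item (2) can be read off
the labels. For (3), the constraints of $T\setminus\Gamma(F)$ lie outside $\Gamma^2(F)$, so they have no
variable in $U$. Let $Y$ consist of the assignments of $V\setminus U$ that satisfy them.
\end{proof}

\subsection{A \textsf{Walk} Subroutine}

A \emph{tree state} is a pair $(h,\sigma)$ with $\sigma\in E_h$. Its \emph{mass} is
\[
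\pi(h,\sigma)=w(h)P(\sigma).
\]
The subroutine $\Walk(h,\sigma)$ repeats the move in Table~\ref{tab:walk} until $h$ is a positive leaf,
and then returns $\sigma$.

\begin{table}[ht]
\centering
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{|l|p{6cm}|p{6.4cm}|}
\hline
Type of $g$ & $h$ is positive, and $g=h$ & $h$ is negative, and $g$ is its parent\\
\hline
Test & Go to $g0$ if $\sigma$ satisfies $B$, and to $g1$ otherwise. & Go to $g$.\\
\hline
Release & Go to $g0$. & Go to $g$ if $\sigma$ satisfies $B$, and to the sibling of $h$ otherwise.\\
\hline
Redraw & Go to $ga$, where $a=\sigma(U)$. Then draw $\sigma(U)$ afresh from $P$. &
Here $h=ga$. Set $\sigma(U)\gets a$ and go to $g$.\\
\hline
\end{tabular}
\caption{One move of \Walk{} from $(h,\sigma)$. The constraint $B$ and the set $U$ are those of $g$.}
\label{tab:walk}
\end{table}

\begin{proposition}[Conservation]\label{prop:walk}
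Place mass $\pi$ on the tree states at all nodes other than the positive leaves, and make one move. The
result is exactly mass $\pi$ on the tree states at all nodes other than the root and the negative
leaves.
\end{proposition}
\begin{proof}
The \emph{family} of a non-leaf node $g$ consists of $g$ and its children. Its \emph{inputs} are its
negative children, together with $g$ if $g$ is positive. Its other members are its \emph{outputs}. Every
node except the positive leaves is an input of exactly one family, namely that of the node $g$ in
Table~\ref{tab:walk}. Every node except the root and the negative leaves is an output of exactly one
family. So we only need to check that, within each family, the move carries $\pi$ on the inputs to
$\pi$ on the outputs. We use Fact~\ref{fct:tree}.
\begin{itemize}
\item \fbox{Test.} The three nodes have the same sign and weight. If they are positive, the move splits
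$E_g$ into $E_{g0}$ and $E_{g1}$. If they are negative, it merges these two sets into $E_g$.
\item \fbox{Release.} The three nodes have the same weight. If $g$ is positive, the inputs are $g$ and
$g1$. Since $B$ is violated on $E_{g1}$, both move to $g0$, so $E_g$ and $E_{g1}$ merge into $E_{g0}$. If
$g$ is negative, the only input is $g0$, and the move splits $E_{g0}$ into $E_g$ and $E_{g1}$.
\item \fbox{Redraw.} All members have the same sign. For $a\in A$, $a'\in\Omega_U$, and $y\in Y$,
\[
\pi(ga,(a',y))=w(g)P(a)P(a')P(y)=\pi(g,(a,y))\cdot P(a').
\]
If $g$ is positive, the right side is the mass that arrives at $(ga,(a',y))$. If $g$ is negative,
summing over $a'$ shows that the mass arriving at $(g,(a,y))$ is $\pi(g,(a,y))$.\qedhere
\end{itemize}
\end{proof}

\subsection{A \textsf{RandomLeaf} Subroutine}

For a node $h$ with label $(F,T)$, define
\[
r(h)=|S\setminus T|+2\,|T\cap\Gamma^2(F)|
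\qquad\text{and}\qquad
q(h)=w(h)\,p^{|F|}\beta^{r(h)}.
\]
Informally, $r$ measures the work in sight. A constraint of $S\setminus T$ has to be put back, and one
of $T\cap\Gamma^2(F)$ has to be taken out and then put back. At a leaf $q(h)=w(h)$. At the root,
$q(\rt)\le p\beta^{2\Delta^2}\le\ee p\le1/(2\Delta^2)$.

\begin{lemma}\label{lem:potential}
The following holds for every node $h$.
\begin{itemize}
\item[(1)] The sum of $q$ over the children of $h$ is at most $q(h)$. At a test or release node it is at
most $\bigl(1-\frac1{40\Delta^2}\bigr)q(h)$.
\item[(2)] The total mass $w(h)P(E_h)$ of the tree states at $h$ is at most $q(h)Z(S)$.
\end{itemize}
\end{lemma}
\begin{proof}
At a test or release node, $r(h0)=r(h)-1$ and $r(h1)\le r(h)-1+2\Delta^2$. (At a test node, note that
$B\notin T$, so $|T\cap\Gamma^2(B)|\le\Delta^2-1$.) Since $|F_{h1}|=|F|+1$,
\[
q(h0)+q(h1)\le\frac{1+p\beta^{2\Delta^2}}{\beta}\,q(h),
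\]
and \eqref{eq:beta} applies. At a redraw node, $r(ha)=r(h)-|T\cap\Gamma(F)|\le r(h)$, and
$\sum_{a\in A}P(a)\le p^{|F|}$ by Fact~\ref{fct:tree}(1). This proves (1).

For (2), the constraints of $F$ share no variable with each other or with $T\setminus\Gamma(F)$, and
$|S\setminus(T\setminus\Gamma(F))|\le r(h)$. By Lemma~\ref{lem:lll},
\[
P(E_h)\le p^{|F|}Z(T\setminus\Gamma(F))\le p^{|F|}\beta^{r(h)}Z(S).\qedhere
\]
\end{proof}

By Item (1), Algorithm~\ref{alg:leaf} is well defined. It does not look at the current assignment.

\begin{algorithm}[ht]
\caption{The \Leaf{} subroutine}\label{alg:leaf}
\DontPrintSemicolon
With probability $q(\rt)$ set $h\gets\rt$; otherwise \Return{$\bot$}\;
\While{$h$ is not a leaf}{
Move to a child, choosing $h'$ with probability $q(h')/q(h)$; with the remaining probability
\Return{$\bot$}\;
}
\Return{$h$}
\end{algorithm}

\begin{proposition}\label{prop:leaf}
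\Leaf{} visits each node $h$ with probability $q(h)$, so it returns each leaf $h$ with probability
$w(h)$. The expected number of nodes it visits is $\sum_hq(h)\le40$.
\end{proposition}
\begin{proof}
The probabilities along a path telescope, which gives the first claim. A child of a redraw node is not a
redraw node. So by Lemma~\ref{lem:potential}(1), depth $t$ is reached with probability at most
$q(\rt)\bigl(1-\frac1{40\Delta^2}\bigr)^{\lfloor t/2\rfloor}$. These bounds sum to
$80\Delta^2q(\rt)\le40$.
\end{proof}

\section{The \textsf{InsertionSampling} Algorithm}\label{sec:algorithm}

Algorithm~\ref{alg:main} is the sampler. We call one pass of its outer loop an \emph{insertion}, and one
pass of its inner loop a \emph{round}.

\begin{algorithm}[ht]
\caption{The \Main{} algorithm}\label{alg:main}
\DontPrintSemicolon
Draw $\sigma\sim P$ and set $S\gets\emptyset$\;
\ForEach(\tcp*[f]{use the history tree of $S$ and $C$}){$C\in\Ccal$}{
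\While{true}{
Toss a fair coin\;
\eIf{heads}{
\lIf{$\sigma$ satisfies $C$}{\textbf{break}}
$\sigma\gets\Walk(\rt,\sigma)$\;
}{
$h\gets\Leaf()$\;
\lIf{$h$ is a negative leaf}{$\sigma\gets\Walk(h,\sigma)$}
}
}
$S\gets S+C$\;
}
\Return{$\sigma$}
\end{algorithm}

\begin{theorem}\label{thm:main}
On every atomic CSP with $6p\Delta^2\le1$, \Main{} has the following properties.
\begin{itemize}
\item \textsc{Correctness.} With probability one it returns an assignment, whose distribution is exactly
$\mu_\Ccal$.
\item \textsc{Efficiency.} It takes expected time $O(kQ\Delta^3n)$.
\end{itemize}
\end{theorem}

\subsection{The Distribution after One Insertion}

\begin{proposition}\label{prop:insert}
Suppose that $\sigma\sim\mu_S$ when the insertion of $C$ starts.
\begin{itemize}
\item[(1)] The insertion ends almost surely, and then $\sigma\sim\mu_{S+C}$.
\item[(2)] In expectation there are at most $3$ rounds, and the calls to \Walk{} together visit each node
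$h$ at most $2q(h)$ times.
\end{itemize}
\end{proposition}
\begin{proof}
View the insertion as a Markov chain. Its states are the tree states, together with a \emph{loop state}
$\sigma$ for each $\sigma\in\Sol(S)$, which marks the start of a round. Let $w^+$ and $w^-$ be the total
weights of the positive and the negative leaves. By Proposition~\ref{prop:leaf}, $w^++w^-\le1$ and the
transitions are as follows.
\begin{itemize}
\item From the loop state $\sigma$, with probability $1/2$ the chain stops if $\sigma$ satisfies $C$, and
goes to $(\rt,\sigma)$ if not. For each negative leaf $h$, it goes to $(h,\sigma)$ with probability
$w(h)/2$. With the remaining probability $(1-w^-)/2$ it stays at $\sigma$.
\item From $(h,\sigma)$ it goes to the loop state $\sigma$ if $h$ is a positive leaf, and otherwise makes
one move of \Walk.
\end{itemize}
Let $K$ be this substochastic transition matrix. Extend $\pi$ to loop states by
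$\pi(\sigma)=2P(\sigma)$. By Lemma~\ref{lem:potential}(2) and Proposition~\ref{prop:leaf}, the total mass
of $\pi$ is finite.

We have $\pi K=\pi$ on every tree state. At the root and the negative leaves the mass comes from the loop
states, and at all other nodes this is Proposition~\ref{prop:walk}. On a loop state,
$(\pi K)(\sigma)=(1-w^-+w^+)P(\sigma)$. Hence
\[
\pi-\pi K=\lambda\mu_S
\]
for some constant $\lambda$, where $\mu_S$ is placed on the loop states. Sum this over all states. The
left side gives the mass that stops in one step, which is $\sum_{\sigma\in\Sol(S+C)}P(\sigma)$. So
$\lambda=Z(S+C)>0$. Iterating the identity $\pi/\lambda=\mu_S+(\pi/\lambda)K$ and dropping the
nonnegative remainder gives
\begin{equation}\label{eq:visits}
\sum_{t\ge0}\mu_SK^t\le\frac{\pi}{Z(S+C)}.
\end{equation}

The left side of \eqref{eq:visits} is the expected number of visits to each state. Its total is finite,
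so the chain stops almost surely. It can stop only at a loop state $\sigma\in\Sol(S+C)$, and does so with
probability $1/2$ on each visit. So the result is $\sigma$ with probability at most
$P(\sigma)/Z(S+C)=\mu_{S+C}(\sigma)$. Both sides sum to $1$ over $\sigma$, so equality holds. This proves
(1).

Item (2) follows from \eqref{eq:visits} and Lemma~\ref{lem:potential}(2), because
$Z(S)/Z(S+C)\le\beta\le3/2$.
\end{proof}

\subsection{The Running Time of One Insertion}\label{sec:time}

\begin{proposition}\label{prop:time}
Given the lists $\Gamma(B)$, an insertion started from $\sigma\sim\mu_S$ takes expected time
$O(kQ\Delta^2)$.
\end{proposition}
\begin{proof}
Let $\tau(g)$ be $k+\Delta^2$ at a test or release node, $kQ\Delta|F_g|$ at a redraw node, and $0$ at a
leaf. We first check that a move of either subroutine within the family of $g$ takes time $O(\tau(g))$.

Store the sets $F$, $S\setminus T$, $T\cap\Gamma(F)$, and $(T\cap\Gamma^2(F))\setminus\Gamma(F)$ as
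doubly linked lists, with pointers from each constraint to its entries. Always pick $B$ at the head of
the relevant list. A move down from a test or release node updates the lists by at most one scan of
$\Gamma^2(B)$. A move down from a redraw node touches at most $\Delta|F|$ constraints and $k\Delta|F|$
variables. Record the list updates on a stack, along with $B$ or with $U$ and $a$. A move up undoes them,
and a move to a sibling goes up and then down. So the lists, and hence $B$, depend only on the current
node. \Leaf{} passes its stack on to \Walk. Clearing the lists and the stack after a round costs no more
than building them.

It remains to make the random choice of \Leaf{} at a redraw node, where the child $ga$ must have
probability $P(a)p^{-|F|}\beta^{-|T\cap\Gamma(F)|}$. Give the variables of each $B\in F$ their violating
values, and draw the rest of $U$ from $P$. If the resulting $a$ lies in $A$, move to $ga$ with probability
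$\beta^{-|T\cap\Gamma(F)|}\prod_{B\in F}(p_B/p)$. In all other cases return $\bot$.

Now we add up the costs. Apart from its moves, a round takes time $O(k+\Delta^2)$ to test $C$ and set up
the root. By Proposition~\ref{prop:insert}(2), Proposition~\ref{prop:leaf}, and
Lemma~\ref{lem:potential}(1), the expected number of moves within the family of $g$ is $O(q(g))$. So the
expected time is
\[
O\Bigl(k+\Delta^2+\sum_gq(g)\tau(g)\Bigr).
\]
The sum is the expected total of $\tau$ along the path of one call to \Leaf. Each node of that path adds
at most one constraint to $F$, and each redraw empties $F$. So on a path of $L$ nodes the sizes $|F_g|$ at
redraw nodes sum to at most $L$, and $\tau$ sums to at most $(k+\Delta^2+kQ\Delta)L$. Finally,
$\mathbb E[L]\le40$.
\end{proof}

\subsection{Putting Everything Together}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The first assignment has distribution $P=\mu_\emptyset$. By Proposition~\ref{prop:insert} and induction,
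each insertion starts from $\mu_S$ and ends almost surely, and the output has distribution $\mu_\Ccal$.

The first assignment costs $O(Qn)$. Computing all $p_B$ and $\Gamma(B)$ costs $O(n+k\Delta|\Ccal|)$. There
are $|\Ccal|\le\Delta n$ insertions, each of expected cost $O(kQ\Delta^2)$ by
Proposition~\ref{prop:time}.
\end{proof}

\section{Applications}\label{sec:applications}

We now derive the sampling theorems of \cite{HSW21} from Theorem~\ref{thm:main}.

\subsection{General Atomic Constraint Satisfaction Problems}

Let $\tilde\kappa$ be the larger of $2$ and $\max_v\max_{x,y\in\Omega_v}\Dcal_v(x)/\Dcal_v(y)$. For
$\zeta\in(0,1/3)$ put\footnote{Theorem~5.11 of \cite{HSW21} is printed with $\zeta\in(0,1)$, but its proof
needs $\zeta<1/3$ to make the parameter $\tau$ of Lemma~5.3 there positive. For $\zeta$ near $1$ the
formula can give $\gamma>1/2$, which is past the hardness threshold of \cite{BGGGS19}. The proof below
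covers every $\zeta\in(0,1)$ for which $\gamma\le1/2$.}
\[
\gamma=\frac{3-9\zeta+\ln(\tilde\kappa+1)
-\sqrt{\ln^2(\tilde\kappa+1)+6(1-3\zeta)\ln(\tilde\kappa+1)}}{9}.
\]

\begin{corollary}[{\cite[Theorem~5.11 and Corollary~5.18]{HSW21}}]
Suppose that an atomic CSP satisfies one of the following conditions:
\begin{itemize}
\item[(1)] $p^\gamma\Delta\le0.01\,\zeta/\tilde\kappa$;
\item[(2)] every $\Dcal_v$ is uniform and $p^{0.175}\Delta\le10^{-7}$.
\end{itemize}
Then a perfect sample from $\mu_\Ccal$ can be drawn in expected time $O(kQ\Delta^3n)$, and so in expected
time $O(kQ^2\Delta^3n\log(Qn))$.
\end{corollary}
\begin{proof}
The square root is at least $\ln(\tilde\kappa+1)$, so $\gamma<1/3$. In both cases the exponent of $p$ is
thus at most $1/2$. Hence $p^{1/2}\Delta\le0.01$, and Theorem~\ref{thm:main} applies.
\end{proof}

\begin{remark}
Theorem~\ref{thm:main} also covers every instance of the technical Theorem~4.1 of \cite{HSW21}, within
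its time bound $O(kQ\Delta^3n\log n)$. One hypothesis there is $\ee\Delta^2\rho\le1/32$. Here $\rho$ is
defined like $p$, except that the factors of unmarked variables are dropped and the others are multiplied
by a number that is at least $1$. So $p\le\rho$ and $6p\Delta^2\le1$.
\end{remark}

\subsection{Hypergraph Coloring}

A coloring of the vertices of a hypergraph is \emph{proper} if no edge is monochromatic.

\begin{corollary}
Let $H$ be a $k$-uniform hypergraph on $n$ vertices in which each edge meets at most $\Delta_H$ edges,
itself included. If $\Delta_H\le Q^{k/2-1}/\sqrt6$, then an exactly uniform proper $Q$-coloring of $H$ can
be drawn in expected time $O(kQ^4\Delta_H^3n)$.
\end{corollary}
\begin{proof}
For each edge and each color, forbid the assignment that gives the whole edge that color. This CSP is
atomic, with $p=Q^{-k}$ and $\Delta\le Q\Delta_H$. Apply Theorem~\ref{thm:main}.
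\end{proof}

This contains Theorem~5.14 of \cite{HSW21}, whose condition in explicit form is
$\Delta_H\le(Q^{1/3}/4)^k/(40kQ\log Q)$ with $Q\ge5$, and whose time bound is larger by a factor
$\log(Q)\log(Qn)$.

\begin{thebibliography}{LWYZZ26}
\setlength{\itemsep}{1pt}

\bibitem[Ach26]{Ach26}
D.~Achlioptas. A sampling Lov\'asz Local Lemma. arXiv:2609.18712, 2026.

\bibitem[Alo91]{Alo91}
N.~Alon. A parallel algorithmic version of the local lemma.
\emph{Random Structures \& Algorithms}, 2(4):367--378, 1991.

\bibitem[BGGGS19]{BGGGS19}
I.~Bez\'akov\'a, A.~Galanis, L.~A. Goldberg, H.~Guo, and D.~\v{S}tefankovi\v{c}.
Approximation via correlation decay when strong spatial mixing fails.
\emph{SIAM Journal on Computing}, 48(2):279--349, 2019.

\bibitem[EL75]{EL75}
P.~Erd\H{o}s and L.~Lov\'asz. Problems and results on 3-chromatic hypergraphs and some related questions.
In \emph{Infinite and Finite Sets}, pages 609--627. North-Holland, 1975.

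\bibitem[FGYZ21]{FGYZ21}
W.~Feng, H.~Guo, Y.~Yin, and C.~Zhang.
Fast sampling and counting $k$-SAT solutions in the local lemma regime.
\emph{Journal of the ACM}, 68(6), 2021.

\bibitem[FHY21]{FHY21}
W.~Feng, K.~He, and Y.~Yin. Sampling constraint satisfaction solutions in the local lemma regime.
In \emph{STOC}, 2021.

\bibitem[GJL19]{GJL19}
H.~Guo, M.~Jerrum, and J.~Liu. Uniform sampling through the Lov\'asz local lemma.
\emph{Journal of the ACM}, 66(3), 2019.

\bibitem[GM81]{GM81}
A.~M. Garsia and S.~C. Milne. A Rogers--Ramanujan bijection.
\emph{Journal of Combinatorial Theory, Series A}, 31(3):289--339, 1981.

\bibitem[HSW21]{HSW21}
K.~He, X.~Sun, and K.~Wu. Perfect sampling for (atomic) Lov\'asz local lemma. arXiv:2107.03932, 2021.

\bibitem[HWY22]{HWY22}
K.~He, C.~Wang, and Y.~Yin.
Sampling Lov\'asz local lemma for general constraint satisfaction solutions in near-linear time.
In \emph{FOCS}, 2022. arXiv:2204.01520.

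\bibitem[JMP26]{JMP26}
V.~Jain, C.~Mizgerd, and H.~T. Pham. A general counting and sampling Lov\'asz local lemma.
arXiv:2609.23671, 2026.

\bibitem[JPV21]{JPV21}
V.~Jain, H.~T. Pham, and T.-D. Vuong.
On the sampling Lov\'asz local lemma for atomic constraint satisfaction problems. arXiv:2102.08342, 2021.

\bibitem[LW95]{LW95}
L.~Lov\'asz and P.~Winkler. Efficient stopping rules for Markov chains. In \emph{STOC}, 1995.

\bibitem[LWYZZ26]{LWYZZ26}
H.~Liu, C.~Wang, Y.~Yin, Y.~Zhang, and C.~Zhou. A counting and sampling Lov\'asz local lemma.
arXiv:2608.08616, version 3, 2026.

\bibitem[Moi19]{Moi19}
A.~Moitra. Approximate counting, the Lov\'asz local lemma, and inference in graphical models.
\emph{Journal of the ACM}, 66(2), 2019.

\bibitem[MT10]{MT10}
R.~A. Moser and G.~Tardos. A constructive proof of the general Lov\'asz local lemma.
\emph{Journal of the ACM}, 57(2), 2010.

\bibitem[WY24]{WY24}
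C.~Wang and Y.~Yin. A sampling Lov\'asz local lemma for large domain sizes. In \emph{FOCS}, 2024.

\end{thebibliography}

\end{document}
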